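# MEASURE OF THE FREE BOUNDARY IN A UNILATERAL OBSTACLE PROBLEM WITH DEGENERACY OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of the free boundary in the obstacle problem for the Laplacian, with obstacle $\psi$ and second member $f$, without the usual sign condition on $F=f-\Delta\psi$. If $F$ is smooth and has no zero of infinite order, the free boundary has locally finite $(n-1)$-dimensional measure inside the domain, with a bound independent of the boundary values. Local finiteness follows for all real-analytic data. If $F$ is a polynomial of degree $N\ge1$, the measure in a ball $B_R$ is at most $C(n)N^2R^{n-1}$, provided that $B_{4R}$ lies in the domain. We deduce an interior error estimate for the contact set computed by regularization.

**Mathematics Subject Classification.** 35R35, 35J86, 65N15.

**Keywords and phrases.** Obstacle, free boundary, Hausdorff measure, degeneracy, regularization.

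## 1. Introduction

Fix a smooth bounded domain $\Omega\subset\mathbb R^n$, $n\ge2$, and data $f\in H^{-1}(\Omega)$, $g\in H^{1/2}(\partial\Omega)$, $\psi\in H^1(\Omega)$, with $\psi\le g$ on $\partial\Omega$. Let $K_\psi$ be the set of functions of $H^1(\Omega)$ which have trace $g$ and lie above $\psi$. The unilateral obstacle problem

$$u\in K_\psi,\qquad \int_\Omega\nabla u\cdot\nabla(z-u)\,dx+\langle f,z-u\rangle\ge0\quad\forall z\in K_\psi\tag{1}$$

has exactly one solution (see [13]). Its contact set is $\Lambda=\{u=\psi\}$ and its free boundary is $\Gamma=\Omega\cap\partial\Lambda$.

Addou, Mermri and Zahi [1] extended the regularization method of [12] from the case $F=f-\Delta\psi=1$ to functions $F\in L^2(\Omega)$ of arbitrary sign. The classical theory of the free boundary, on the other hand, requires $F\ge c>0$. Some hypothesis is needed: with $f=g=0$ and smooth $\psi\le0$, every compact subset of $\Omega$ is a contact set.

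Our purpose is to show that, for the size of $\Gamma$, it is enough that $F$ be smooth with zeros of finite order. The function $F$ may change sign and its zero set may be singular. Under this hypothesis $\Gamma$ has locally finite $\mathcal H^{n-1}$ measure in $\Omega$, and $\Lambda$ has locally finite perimeter (Theorem 1 and Corollary 1). A single zero of infinite order can make the measure infinite. For a polynomial $F$ of degree $N$ we obtain an interior bound of order $N^2$ which does not depend on the coefficients (Theorem 2). Examples reach the order $N$, and we leave the best exponent open. We end with an interior rate of convergence for the contact set given by the method of [1] (Theorem 3).

One may try to cover $\{F>0\}$ by balls on which $F$ is nearly constant and to add up the classical estimates. This fails already for $F=x_n^2$, because each dyadic generation of balls contributes the same amount. We prove that the free boundary meets few of these balls. The tool is an integral identity for the quotient $(u-\psi)|\nabla F|^2/F^3$.

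For Lipschitz $F\ge c>0$ the measure estimate is due to Caffarelli [6, 7]. It also covers simple zeros of $F$, which the contact set avoids. Brezis and Kinderlehrer [3] proved for smooth data that $F\chi_\Lambda$ has locally bounded variation, which controls the perimeter only with the weight $F$. Yeressian [17] studied degenerate free boundary points for $F=|x_1|$ in the plane. For the $p$-Laplacian, Figalli, Krummel and Ros-Oton [9] obtained rectifiability across a different degenerate set, and finite measure away from it. To our knowledge, finiteness of the measure near general zeros of $F$ was not known, even for polynomials.

Our identity is of Rellich type. It was suggested by averaging Weiss's monotonicity formula [16] over centres on a hyperplane. The use of the preparation theorem to measure zero sets goes back to [2], and the function $\gamma$ of Section 3 is a variant of Smale's invariant [15].

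## 2. Formulation of the problem and main results

As in [1], we write $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$. We assume throughout that $F\in L^2(\Omega)\cap C^\infty(\Omega)$. By [1, Theorem 1], $w=u-\psi$ minimizes $\int_\Omega(\frac12|\nabla z|^2+F^+z^++F^-z)\,dx$ among the functions with the same trace. Hence

$$\Delta w=F^+\vartheta+F^-,\qquad 0\le\vartheta\le1,\qquad \vartheta=1\ \text{ on }\{w>0\}.\tag{2}$$

Thus $w\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$. Since $\Delta w=0$ a.e. on $\{w=0\}$, we have

$$w\ge0,\qquad \Delta w=F\chi_{\{w>0\}},\qquad \Delta w\le F\quad\text{a.e.}\tag{3}$$

We call *solution* any function with this regularity which satisfies (3). We put $\Lambda=\{w=0\}$, $\Gamma=\Omega\cap\partial\Lambda$ and, for $\delta>0$,

$$T_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta\}\cup\{0<w<|F|\delta^2\}.$$

The *order* of a zero of $F$ is the least order of a derivative of $F$ which does not vanish there.

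**Theorem 1.** *Let $\omega\subset\Omega$ be compact, and assume that $F$ has no zero of infinite order in $\omega$. There exist $C,R_0>0$, depending only on $F$, $\omega$ and $\Omega$, such that every solution satisfies*

$$|T_\delta\cap B_R(x_0)|\le C\,\delta R^{n-1}\qquad\text{for } x_0\in\omega,\ 0<R\le R_0,\ \delta>0 .$$

**Theorem 2.** *Let $F$ be a real polynomial of degree at most $N$, where $N\ge1$. If $B_{4R}(x_0)\subset\Omega$, every solution satisfies*

$$|T_\delta\cap B_R(x_0)|\le C(n)\,N^2\,\delta R^{n-1}\qquad\text{for }\delta>0 .$$

**Corollary 1.** *In the setting of Theorem 1, both $\mathcal H^{n-1}(\Gamma\cap B_R(x_0))$ and the perimeter of $\Lambda$ in $B_R(x_0)$ are at most $CR^{n-1}$. In the setting of Theorem 2 they are at most $C(n)N^2R^{n-1}$. Both are locally finite in $\Omega$ whenever $F$ is real-analytic.*

The proofs are completed in Section 5. We first recall a consequence of the Harnack inequality and the interior gradient estimate (see [10]).

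**Lemma 1.** *There is $C_0=C_0(n)\ge1$ such that, if $z\ge0$ and $|\Delta z|\le\lambda$ in $B_r(x)$, then*

$$\sup_{B_{r/2}(x)}\big(z+r|\nabla z|\big)\le C_0\big(z(x)+\lambda r^2\big).$$

The next lemma is the nondegenerate case. We include Caffarelli's argument [6, 7] because we need constants that are independent of $w$.

**Lemma 2.** *Let $w$ be a solution, and assume that $0<\lambda\le|F|\le2\lambda$ and $r|\nabla F|\le\lambda$ in $B_{4r}(x)\subset\Omega$. Put $\theta=1/(4n)$. The following hold with constants depending only on $n$.*

*(i) $|T_\delta\cap B_r(x)|\le C\delta r^{n-1}$ for all $\delta>0$.*

*(ii) If $x\in T_{\theta r}$, then $F>0$ and $w\le C\lambda r^2$ in $B_r(x)$. Moreover $|\nabla w|\ge c\lambda r$ on a subset of $B_r(x)$ of measure at least $cr^n$.*

*Proof.* By scaling we take $x=0$ and $r=\lambda=1$. We may assume that $\delta\le\theta$ and $T_\theta\cap B_1\ne\emptyset$. If $F<0$, then $\Delta w\le-1$, so $w(y)\ge(9-|y|^2)/(2n)$ in $B_3$ and $T_\theta\cap B_1$ is empty. Hence $1\le F\le2$.

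Since $w\le1$ at some point of $B_{5/4}$, Lemma 1 applied along a chain of balls bounds $w$ in $B_{7/2}$. Interior estimates then bound $w$ in $H^2(B_3)\cap C^{1,1/2}(B_3)$. The maximum principle, applied to $w-|\cdot-y|^2/(2n)$ in $B_s(y)\cap\{w>0\}$, gives

$$\max_{\overline B_s(y)}w\ge w(y)+\frac{s^2}{2n}\qquad(y\in B_2,\ s\le1)\tag{4}$$

when $w(y)>0$, and by continuity when $y\in\Gamma$. If $0\in T_\theta$, we use (4) with $|y|<1/4$ and $s=1/2$. We find a point of $B_{3/4}$ where $|\nabla w|\ge1/(4n)$, and (ii) follows from the Hölder bound on $\nabla w$.

For (i), let $h_t(s)=\max\{-t,\min\{s,t\}\}$, and let $\kappa\in C_c^\infty(B_3)$ be a cut-off equal to $1$ on $B_2$. The function $w_i=\partial_iw$ satisfies $\Delta w_i=\partial_iF$ in $\{w>0\}$, a set which contains $\{w_i\neq0\}$. We test this equation with $\kappa\,(h_t(w_i)-h_s(w_i))$ and let $s\to0$. This gives $\int_{B_2\cap\{|w_i|<t\}}|\nabla w_i|^2\le Ct$. As $\sum_i|\nabla w_i|^2\ge1/n$ in $\{w>0\}$, we obtain

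$$|B_2\cap\{w>0,\ |\nabla w|<t\}|\le Ct .\tag{5}$$

By Lemma 1, $|\nabla w|\le C\delta$ on $B_1\cap\{0<w<2\delta^2\}$. Hence this set has measure at most $C\delta$.

If $y\in\Gamma\cap B_{5/4}$, Lemma 1 also gives $|\nabla w|\le C\delta$ in $B_\delta(y)$. By (4) with $s=\delta/2$, this ball contains a ball of radius $c\delta$ on which $w>0$. By (5), a maximal $2\delta$-separated subset of $\Gamma\cap B_{5/4}$ has at most $C\delta^{1-n}$ points. The balls of radius $3\delta$ around these points cover the rest of $T_\delta\cap B_1$. □

## 3. Estimates for the second member

In this section only $F$ is involved. We work in $B_4$ and treat two cases together.

**Case (P).** $F$ is a nonconstant polynomial of degree at most $N$. The constants $c,C$ depend only on $n$.

**Case (S).** $F(x)=F_0(x_0+Rx)$, where $F_0$ is smooth and has a zero of order $N\ge1$ at $\bar x$, and $|x_0-\bar x|+R$ is small enough. The constants and the required smallness depend on $F_0$ and $\bar x$. The constants do not depend on $x_0$ or $R$.

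We use the following two results (see [5] and [11, Theorems 7.5.5 and 7.5.6], respectively).

**Lemma 3** (Brudnyi and Ganzburg). *If $Q$ is a polynomial of degree $j$ and $E\subset B_1$ has positive measure, then $\sup_{B_1}|Q|\le(4n|B_1|/|E|)^j\sup_E|Q|$.*

**Lemma 4** (Malgrange). *Let $h(t,y)$ be real and smooth near $0\in\mathbb R\times\mathbb R^{n-1}$, and let $h(\cdot,0)$ vanish to order exactly $k\ge0$ at $0$. Near $0$ we have $h=Up$, where $U$ is smooth and does not vanish, and $p$ is a monic polynomial of degree $k$ in $t$ whose coefficients are real smooth functions of $y$. Every real smooth function can be written near $0$ as $Vp+\tilde p$, where $V$ is smooth and $\tilde p$ is a polynomial in $t$ of degree less than $k$ with coefficients of the same kind.*

**Lemma 5.** *There is a probability measure $\nu$ on the unit sphere with the following properties.*

*(i) If $Q$ is a homogeneous polynomial of degree $j$, $1\le j\le N$, then*
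$$\nu\big\{e:|Q(e)|\ge c^j\max\nolimits_{|e'|=1}|Q(e')|\big\}\ge c.$$

*(ii) On every segment of $B_4$ with direction $e\in\operatorname{supp}\nu$, parametrized by arclength, we have $F=Up$. Here $p$ is a real polynomial of degree at most $N$, the function $U$ does not vanish, and $|U^{(j)}|\le|U|$ for $j\le N+1$.*

*Proof.* In Case (P) we take the uniform measure and $U=1$. Let $c=1/(9n)$. If the inequality on $Q$ failed for at least half of the directions, Lemma 3 applied to the cone over these directions would give a contradiction.

In Case (S), the directions $e$ with $\partial_e^NF_0(\bar x)\ne0$ form a nonempty open set. We choose a finite subset on which no nonzero homogeneous polynomial of degree at most $N$ vanishes identically, and we let $\nu$ be uniform on it. Then (i) follows from the equivalence of norms in finite dimension. Lemma 4 gives the factorization in each chosen direction. After rescaling, $|U^{(j)}|\le CR^j|U|\le|U|$. □

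In particular $\{F=0\}$ has measure zero. We put $G=B_2\cap\{F\ne0\}$ and $G'=G\cap\{\nabla F\ne0\}$. On $G'$ we define

$$\rho=\frac{|F|}{|\nabla F|},\qquad X=\rho\,\nabla\log|F|,\qquad a=X\cdot\nabla\rho,\qquad q=\frac{\Delta(F\rho^2)}{F},$$

and we set $\rho=\infty$ on $G\setminus G'$. For example, if $F=x_n^m$ and $x_n>0$, then $\rho=x_n/m$, $X=e_n$, $a=1/m$, and $q$ is constant. With $W=|\nabla F|^2$, a computation gives

$$a=1-\frac{F\,\nabla F\cdot\nabla W}{2W^2},\qquad q=6+\frac{3F\Delta F}{W}-\frac{6F\,\nabla F\cdot\nabla W+F^2\Delta W}{W^2}+\frac{2F^2|\nabla W|^2}{W^3}.\tag{6}$$

The matrix $\rho^2\partial_i\partial_j\log|F|=\rho\,\partial_jX_i-X_i\partial_j\rho$ is symmetric, and $|X|=1$. Hence $\nabla\rho=aX-\rho(X\cdot\nabla)X$. For every unit vector $e$ we deduce

$$|\nabla\rho-aX|\le\rho|DX|,\qquad -\rho^2\partial_e^2\log|F|\le a\,(X\cdot e)^2+2\rho|DX| .\tag{7}$$

Let $\|D^jF\|$ be the norm of $D^jF$ as a multilinear form. On $G$ we define

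$$\gamma_j=\Big(\frac{\|D^jF\|}{\sqrt{j!}\,|F|}\Big)^{1/j},\qquad \gamma=\max\{1,\gamma_1,\dots,\gamma_N\}.$$

Since $\gamma_1=1/\rho$, we always have $\gamma\rho\ge1$.

**Lemma 6.** *(i) For each $\ell>0$ there is $C_\ell$ such that $|\nabla F(y)|\le C_\ell\,\gamma(x)|F(x)|$ whenever $x\in G$, $y\in B_4$ and $|y-x|\le\ell/\gamma(x)$.*

*(ii) The function $\gamma$ is locally Lipschitz in $G$, and $|\nabla\gamma|\le C\gamma^2$ a.e.*

*(iii) On $\{\gamma\rho\le\ell\}$ we have $|\nabla\rho|+|q|\le C_\ell$.*

*Proof.* For $x\in G$, $y\in B_4$ and $j=N+1,N+2$ we have

$$\|D^jF(y)\|\le C\gamma(x)^j|F(x)| .\tag{8}$$

In Case (P) the left side is zero. In Case (S) it is at most $CR^N\le C\|D^NF(x)\|\le C\gamma(x)^N|F(x)|$, and $\gamma\ge1$.

Taylor's formula now gives (i), with $C_\ell=\sum_{j\ge1}\sqrt{j!}\,\ell^{j-1}/(j-1)!+C\exp\ell$.

Each $\gamma_j$ is locally Lipschitz where it is positive. Almost everywhere on $\{\gamma=\gamma_j\}$,

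$$|\nabla\log\gamma|\le\frac1j\Big(\frac{\|D^{j+1}F\|}{\|D^jF\|}+\frac{|\nabla F|}{|F|}\Big)\le\frac{C\sqrt{j+1}+1}{j}\,\gamma ,$$

which gives (ii). Finally, $\rho^j\|D^jF\|\le C_\ell|F|$ on $\{\gamma\rho\le\ell\}$ for $j\le3$. So (iii) follows from (6) and from $|\nabla\rho|\le1+\rho^2\|D^2F\|/|F|$. □

**Lemma 7.** *For every $s>0$, with $C$ independent of $s$,*

$$\int_{G'}\Big(|DX|+|\nabla\arctan(Na)|+|\nabla\arctan q|+|\nabla\arctan(F/s)|\Big)dx\le CN .$$

*Proof.* Lemma 5(i) with $j=1$ gives $|z|\le C\int|z\cdot e|\,d\nu(e)$ for $z\in\mathbb R^n$. By Fubini's theorem it is enough to consider a segment of direction $e\in\operatorname{supp}\nu$, and to bound by $CN$ the integrals of the derivatives along it.

On such a segment $F$ takes almost every value at most $N$ times. In Case (S) this follows from $\partial_e^NF\neq0$. The area formula then bounds the last term.

For a vector-valued map $H$ we write $\hat H=H/|H|$. The other three terms are of the form $|D\hat H|$, with

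$$H=\nabla F,\qquad H=(W^2,\,NW^2a),\qquad H=(W^3,\,W^3q).$$

By (6) these maps are smooth, and in Case (P) they are polynomials of degree at most $6N$. If $\mathbf p\not\equiv0$ is a polynomial map of one variable of degree $d$, the equation $p_i/|\mathbf p|=\alpha$ implies $p_i^2-\alpha^2|\mathbf p|^2=0$. It therefore has at most $2d$ solutions for almost every $\alpha$, and the derivative of each component of $\hat{\mathbf p}$ has $L^1$ norm at most $4d$. This settles Case (P).

In Case (S), the functions $X,a,q$ and their variations along segments are invariant under rescaling, so we may work with $F_0$ near $\bar x$. After a rotation, $e=e_1$. The first component $H_1$ of each of the three maps vanishes to finite order along $\bar x+\mathbb Re$, because $\partial_eF_0$ does and $W\ge(\partial_eF_0)^2$. Lemma 4 gives $H_1=Up_1$ and $H_i=V_ip_1+p_i$ for $i\ge2$. Thus $H=J\mathbf p$, where $J$ is a smooth invertible matrix and $\mathbf p$ is a polynomial of bounded degree along each segment. Since $\hat H=J\hat{\mathbf p}/|J\hat{\mathbf p}|$, we have $|\partial_e\hat H|\le C(1+|\partial_e\hat{\mathbf p}|)$, and the previous bound applies. □

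**Lemma 8.** *Let $p\not\equiv0$ be a real polynomial of one variable, of degree at most $N$, with complex roots $z_i$ repeated according to multiplicity. On $\{p\ne0\}\subset\mathbb R$ put*

$$S=\frac{p'}p=\sum_i\frac1{t-z_i},\qquad \sigma=\Big(\sum_i\frac1{|t-z_i|^2}\Big)^{1/2}.$$

*(i) We have $|S|\le\sqrt N\sigma$ and $|p^{(j)}/p|\le\sqrt{j!}\,\big(8(|S|+\sigma)\big)^j$ for $j\geq1$.*

*(ii) The set $E=\{\sigma>2|S|\}\cup\{-S'<\frac34\sigma^2\}$ satisfies $\int_E\sigma\,dt\le24N$.*

*Proof.* We may assume that $p$ is not constant. The first inequality is that of Cauchy and Schwarz. From $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ we obtain, for $s\in\mathbb C$,

$$|p(t+s)|\le|p(t)|\exp\big(|s||S|+|s|^2\sigma^2/2\big).$$

Cauchy's estimate on the circle $|s|=\sqrt j/(|S|+\sigma)$, together with $j!\le j^j$, completes (i).

Let $\tau=2\sum_i(\operatorname{Im}z_i)^2|t-z_i|^{-3}$. Then $\int_{\mathbb R}\tau\,dt\le4N$, and

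$$-S'=\sigma^2-2\sum_i\frac{(\operatorname{Im}z_i)^2}{|t-z_i|^4}\ge\sigma^2-\sigma\tau .$$

So $\sigma\le4\tau$ on $E_1=\{-S'<\frac34\sigma^2\}$, and $\int_{E_1}\sigma\le16N$. Since $|\sigma'|\le\sigma^2$, on $E\setminus E_1$ we have $|S/\sigma|<\frac12$ and

$$-(S/\sigma)'\ge\tfrac34\sigma-|S|\ge\sigma/4 .$$

The function $(S/\sigma)^2=p'^2/(p^2\sigma^2)$ is a quotient of polynomials of degree at most $2N$. Hence $S/\sigma$ takes almost every value at most $2N$ times, and the area formula gives $\int_{E\setminus E_1}\sigma\le8N$. □

The integral of $\gamma$ over $G$ is infinite in general. The next lemma shows that the divergence comes only from the region where $\gamma\rho$ is bounded and $a$ is bounded below.

**Lemma 9.** *There is a constant $A\ge1$ such that, for all $\delta>0$,*

$$|G\cap\{\gamma>1/\delta\}|\le CN^2\delta,\tag{9}$$

$$\int_{G\cap\{\gamma\rho\ge A\}}\gamma\,dx\le CN,\tag{10}$$

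$$\int_{G\cap\{\gamma\rho\le A,\ a\le1/(4N)\}}\gamma\,dx\le CN^2 .\tag{11}$$

*Proof.* For $x\in G$ and $e\in\operatorname{supp}\nu$, we apply Lemma 8 to the polynomial given by Lemma 5(ii) on the line through $x$ with direction $e$. We denote the values at $x$ by $S_e,S_e',\sigma_e$. We write $x\in E_e$ when $x$ belongs to the corresponding set $E$. By Fubini's theorem,

$$I(x)=\int\sigma_e(x)\chi_{E_e}(x)\,d\nu(e)\qquad\text{satisfies}\qquad\int_GI\,dx\le CN .\tag{12}$$

The bounds on $U$, Leibniz's formula and Lemma 8(i) give

$$\big|\partial_e\log|F|-S_e\big|\le1,\qquad\big|\partial_e^2\log|F|-S_e'\big|\le2,\tag{13}$$

and $|\partial_e^jF|\le\sqrt{j!}\,\big(1+8(|S_e|+\sigma_e)\big)^j|F|$ for $j\le N$.

By polarization, $\|D^jF\|\le3^j\max_{|e|=1}|\partial_e^jF|$. When $\gamma(x)=\gamma_j(x)$, we apply Lemma 5(i) to $Q(e)=\partial_e^jF(x)$. It follows that, for some constant $C_1\ge1$ and each $x\in G$,

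$$\gamma(x)\le C_1(1+|S_e|+\sigma_e)\quad\text{for a set of directions of $\nu$-measure at least }c .\tag{14}$$

To prove (9) we may assume $\delta\le1/(2C_1)$. If $\gamma(x)>1/\delta$ and $e$ is as in (14), then $|S_e|+\sigma_e\ge1/(2C_1\delta)$. So the parameter of $x$ lies within $4C_1N\delta$ of a complex root. On each line such points have measure at most $8C_1N^2\delta$. Integration over the lines and the directions gives (9).

We take $A=8C_1$. Suppose that $\gamma\rho\ge A$ and $\gamma\ge16C_1$ at $x$. By (13), $|S_e|\le1+1/\rho\le3\gamma/(16C_1)$. For $e$ as in (14) we then have $\sigma_e\ge3\gamma/(4C_1)>2|S_e|$, so that $x\in E_e$. Thus $\gamma\le C(1+I)$ on $\{\gamma\rho\ge A\}$, and (10) follows from (12).

Now let $\gamma\rho\le A$ and $a\le1/(4N)$ at $x$. By Lemma 5(i), $|X\cdot e|\ge c$ for a set of directions of measure at least $c$. If $\rho>c/10$, then $\gamma\le C$. Otherwise (13) gives $|S_e|\ge\frac9{10}|X\cdot e|/\rho$ for these directions.

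If $x\in E_e$ for all of them, then $|S_e|\le\sqrt N\sigma_e$ gives $1/\rho\le C\sqrt N\,I$. If $x\notin E_e$ for one of them, then $-S_e'\ge3S_e^2/(4N)$, and (13) and (7) give

$$\frac{(X\cdot e)^2}{2N}-2\rho^2\le-\rho^2\partial_e^2\log|F|\le\frac{(X\cdot e)^2}{4N}+2\rho|DX| .$$

Hence $1/\rho\le CN(1+|DX|)$. In all cases $\gamma\le CN(1+|DX|+I)$, and (11) follows from Lemma 7 and (12). □

## 4. *A priori* estimate for the solution

We remain in Case (P) or (S), and we let $w$ be a solution in $B_4$. No constant below depends on $w$. On the open set $O=G'\cap\{F>0\}$ we define

$$v=\frac{w}{F\rho^2},\qquad b=X\cdot\nabla v .$$

Since $\rho\nabla\log(F\rho^2)=X+2\nabla\rho$, we have

$$\rho\nabla v=\frac{\nabla w}{F\rho}-v\,(X+2\nabla\rho),\tag{15}$$

and (3) becomes

$$\rho^2\Delta v+2\rho\,(X+2\nabla\rho)\cdot\nabla v+qv=\chi_{\{v>0\}} .\tag{16}$$

We put $L=2C_0$, with $C_0$ from Lemma 1, and

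$$\mathcal M=\Big\{x\in O\cap B_{3/2}:\ \gamma\rho\le A,\quad \gamma\ge2AL,\quad a\ge\frac1{4N}\Big\}.$$

By (10) and (11),

$$\int_{(B_{3/2}\cap\{F>0\})\setminus\mathcal M}\gamma\,dx\le CN^2 .\tag{17}$$

**Proposition 1.** *We have*

$$\int_{\mathcal M\cap\{v\le1\}}\rho\,|\nabla v|^2dx\le CN^2 .$$

*Proof.* *Step 1: a cut-off.* Let $\xi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and let $\bar\xi=1-\xi$. Let $\zeta_0\in C_c^\infty(B_2)$ satisfy $0\le\zeta_0\le1$ and $\zeta_0=1$ on $B_{3/2}$. For $s>0$ we define on $O$

$$\zeta=\zeta_0\ \xi\Big(\frac{\gamma\rho}{A}\Big)\ \bar\xi\Big(\frac{\gamma}{AL}\Big)\ \bar\xi(8Na)\ \bar\xi\Big(\frac Fs\Big).$$

Then $\zeta=1$ on $\mathcal M\cap\{F\ge2s\}$. On the support of $\zeta$ we have

$$F\ge s,\qquad\gamma\rho\le2A,\qquad L\rho\le2,\qquad a\ge\frac1{8N},\qquad|\nabla\rho|+|q|\le C,$$

the last bound coming from Lemma 6(iii). In particular $|\nabla F|\ge sL/2$ there. So $\zeta$ is Lipschitz, with compact support in $O$. We claim that, uniformly in $s$,

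$$\int_O\big(|\nabla\zeta|+\zeta|DX|+\zeta|\nabla q|\big)dx\le CN .\tag{18}$$

By Lemma 6, the first and third factors of $\zeta$ have bounded gradients. The gradient of the second factor is at most $C\gamma$ and vanishes outside $\{A\le\gamma\rho\le2A\}$, so (10) applies to it. The last two factors and the two remaining terms are controlled by Lemma 7.

*Step 2: large values of $v$.* Let $x\in\operatorname{supp}\zeta$. The ball $B_{L\rho(x)}(x)$ lies in $B_4$. By Lemma 6(i), $|\Delta w|\le|F|\le CF(x)$ in this ball. Lemma 1 and the choice of $L$ give, at $x$,

$$\frac{|\nabla w|}{F\rho}\le\frac v2+C_2 .$$

By (15), on $\operatorname{supp}\zeta$ we have

$$\rho|\nabla v|\le C(1+v),\qquad \rho b\le\frac v2+C_2-(1+2a)v\le C_2-\frac v2 .$$

We put $M=\max\{1,2C_2\}$ and $\eta(t)=\xi(t/M)$. Then $b\le0$ where $v\ge M$. Hence, on $\operatorname{supp}\zeta$,

$$\eta'(v)\,b\ge0,\qquad\text{and}\qquad\rho|\nabla v|\le C\ \text{ where } v\le2M .\tag{19}$$

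*Step 3: the identity.* Consider the field

$$Z=\eta(v)\,\rho^2\Big(b\,\nabla v-\frac12|\nabla v|^2X\Big).$$

It belongs to $W^{1,p}_{\rm loc}(O)$, and $|Z|\le C$ on $\operatorname{supp}\zeta$. Differentiation gives

$$\begin{aligned}\operatorname{div}Z={}&\eta(v)\Big(\rho^2b\,\Delta v+2\rho b\,\nabla\rho\cdot\nabla v-a\rho|\nabla v|^2\Big)+\frac12\rho^2|\nabla v|^2\eta'(v)\,b\\&+\eta(v)\rho^2\Big(\sum_{i,j}\partial_iX_j\,\partial_iv\,\partial_jv-\frac12|\nabla v|^2\operatorname{div}X\Big).\end{aligned}$$

We substitute (16). We have $b\chi_{\{v>0\}}=b$, because $\nabla v=0$ where $v=0$. By (7), $\nabla\rho\cdot\nabla v$ differs from $ab$ by at most $\rho|DX||\nabla v|$. Using (19), we obtain on $\operatorname{supp}\zeta$

$$\eta(v)\rho\Big(a|\nabla v|^2+2(1+a)b^2\Big)\le-\operatorname{div}Z+\eta(v)(1-qv)\,b+C\eta'(v)\,b+C|DX| .\tag{20}$$

The two middle terms on the right involve only derivatives of bounded functions along $X$. Indeed, with $\eta_0(t)=\int_0^t\eta(y)\,dy$ and $\eta_1(t)=\int_0^ty\,\eta(y)\,dy$, their sum is

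$$X\cdot\nabla\big(\eta_0(v)+C\eta(v)\big)-q\,X\cdot\nabla\big(\eta_1(v)\big).$$

We multiply (20) by $\zeta$ and integrate by parts. Since $Z$, $q$, $\eta(v)$, $\eta_0(v)$ and $\eta_1(v)$ are bounded on $\operatorname{supp}\zeta$, (18) gives

$$\frac1{8N}\int_O\zeta\,\eta(v)\,\rho|\nabla v|^2dx\le C\int_O\big(|\nabla\zeta|+\zeta|DX|+\zeta|\nabla q|\big)dx\le CN .$$

It remains to let $s\to0$. □

## 5. Measure estimates for the free boundary

**Proposition 2.** *In Cases (P) and (S), every solution in a domain containing $B_4$ satisfies $|T_\delta\cap B_1|\le CN^2\delta$ for all $\delta>0$.*

*Proof.* On $B_{3/2}\cap\{F>0\}$ we define

$$\mathcal D=\gamma\ \text{ outside }\mathcal M,\qquad\mathcal D=\rho|\nabla v|^2\chi_{\{v\le1\}}\ \text{ in }\mathcal M .$$

By (17) and Proposition 1, $\int\mathcal D\,dx\le CN^2$.

For $x\in B_1\cap G$ we put $r(x)=c_0/\gamma(x)$, where $c_0\le1/8$ is a small constant. By Lemma 6, if $c_0$ is small enough, the hypotheses of Lemma 2 hold in $B_{4r(x)}(x)$ with $\lambda=\frac23|F(x)|$, and $\gamma(x)/2\le\gamma\le2\gamma(x)$ in this ball. Let

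$$T'=\{x\in T_\delta\cap B_1\cap G:\ \delta\le\theta\,r(x)\}.$$

By (9), the rest of $T_\delta\cap B_1$ has measure at most $CN^2\delta$.

Let $x\in T'$ and $r=r(x)$. By Lemma 2(ii), $F>0$ in $B_r(x)$, and there is a set $\Sigma\subset B_r(x)$ such that

$$|\Sigma|\ge c(n)r^n,\qquad |\nabla w|\ge c(n)\lambda r\quad\text{and}\quad w\le C(n)\lambda r^2\quad\text{on }\Sigma .$$

We claim that $\mathcal D\ge c/r$ on $\Sigma$. Outside $\mathcal M$ this holds because $\gamma\ge c_0/(2r)$. On $\Sigma\cap\mathcal M$ we have $1\le\gamma\rho\le A$, and so

$$\frac r{2c_0}\le\rho\le\frac{2Ar}{c_0}.$$

Hence $v\le Cc_0^2$ and $v\le Cc_0|\nabla w|/(F\rho)$ there, with $C$ independent of $c_0$. The bound on $|X+2\nabla\rho|$ in $\mathcal M$ is also independent of $c_0$. We can therefore fix $c_0$ so small that $v\le1$ and, by (15),

$$\rho|\nabla v|\ge\frac{|\nabla w|}{2F\rho}\ge c\qquad\text{on }\Sigma\cap\mathcal M .$$

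This proves the claim. Consequently

$$r(x)^{n-1}\le C\int_{B_{r(x)}(x)}\mathcal D\,dy\qquad\text{for all }x\in T' .$$

By Besicovitch's theorem (see [8]), $T'$ is covered by countably many balls $B_{r(x_i)}(x_i)$, with $x_i\in T'$, whose overlap is bounded in terms of $n$. Lemma 2(i) gives

$$|T'|\le C\delta\sum_ir(x_i)^{n-1}\le C\delta\int\mathcal D\,dx\le CN^2\delta .\qquad□$$

*Proof of Theorem 2.* The function $R^{-2}w(x_0+Rx)$ is a solution with second member $F(x_0+Rx)$, and this rescaling turns $T_\delta$ into $T_{\delta/R}$. If $F$ is not constant, we apply Proposition 2 in Case (P). If $F$ is a nonzero constant, we apply Lemma 2. If $F\equiv0$, then $w$ is harmonic and nonnegative, so $\Gamma$ and $T_\delta$ are empty. □

*Proof of Theorem 1.* Let $\bar x\in\omega$. The estimate holds, with a constant depending on $F$ and $\bar x$, whenever $|x_0-\bar x|+R$ is small enough. This follows from Lemma 2 if $F(\bar x)\ne0$, and from Proposition 2 in Case (S), after the same rescaling, if $F(\bar x)=0$. We conclude by the compactness of $\omega$. □

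*Proof of Corollary 1.* Let $B=B_R(x_0)$, and let $\Gamma'$ be a compact subset of $\Gamma\cap B$. For small $\delta$, a maximal $2\delta$-separated subset of $\Gamma'$ has at most $C(n)\delta^{-n}|T_\delta\cap B|$ points. This gives the bound on $\mathcal H^{n-1}$.

The mollification of $\chi_\Lambda$ at scale $\delta$ has a gradient which is at most $C(n)/\delta$ and vanishes on $B\setminus T_\delta$. The bound on the perimeter follows by lower semicontinuity.

Finally, a real-analytic $F$ either has no zero of infinite order or vanishes identically. In the second case $\Gamma$ is empty. □

**Remark 1.** In Theorem 2, $N^2$ cannot be replaced by $o(N)$. Let $h=\operatorname{Re}(x_1+ix_2)^k$. Then $w=\frac12(h^+)^2$ is a solution for

$$F=|\nabla h|^2=k^2(x_1^2+x_2^2)^{k-1},$$

which has degree $2k-2$. Its free boundary consists of $k$ hyperplanes through the origin.

**Remark 2.** Theorem 1 can fail when $F$ has one zero of infinite order. Take $\Omega=B_1$, $f=g=0$ and

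$$\psi(x)=-\exp(-1/|x|)\sin^2(|x|^{-n}).$$

Then $u=0$. The function $F=-\Delta\psi$ is smooth, and in $B_1\setminus\{0\}$ it is analytic and not identically zero. The free boundary contains the spheres of radii $(k\pi)^{-1/n}$, $k\ge1$. Their total area is infinite in every neighbourhood of the origin.

## 6. Error estimates for the regularized contact set

With the choices c1 and c2 of [1], the regularized solution is $u_\varepsilon=\psi+w_\varepsilon$, where

$$\Delta w_\varepsilon=F^+\min\{w_\varepsilon^+/\varepsilon,1\}+F^-\ \text{ in }\Omega,\qquad w_\varepsilon-w\in H_0^1(\Omega).\tag{21}$$

The following comparison is classical (see [13]).

**Lemma 10.** *We have $0\le u_\varepsilon-u\le\varepsilon$ in $\Omega$.*

*Proof.* By (2) and (21), $z=w_\varepsilon-w$ satisfies $\Delta z=F^+(\min\{w_\varepsilon^+/\varepsilon,1\}-\vartheta)$. Where $z<0$, either $w>0$ or $w_\varepsilon<0$, so $\Delta z\le0$. Where $z>\varepsilon$, we have $w_\varepsilon>\varepsilon$, so $\Delta z\ge0$. Testing with $z^-$ and with $(z-\varepsilon)^+$ shows that both functions vanish. □

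In the nondegenerate case, Brezzi and Caffarelli [4] and Nochetto [14] used level sets to turn a uniform error bound into an error bound for the contact set. Theorem 1 allows us to do so when $F$ has zeros of finite order.

**Theorem 3.** *Let $u$ solve (1), let $\omega\subset\Omega$ be compact, and assume that the zeros of $F$ in $\omega$ have order at most $m$, where $m\ge1$. Let $0<\varepsilon\le1$, and let $\tilde u$ be a measurable function with $|\tilde u-u|\le\varepsilon$ on $\omega$, for instance $\tilde u=u_\varepsilon$. Then $\Lambda_\varepsilon=\{\tilde u-\psi\le2\varepsilon\}$ satisfies*

$$|(\Lambda_\varepsilon\,\triangle\,\Lambda)\cap\omega|\le C\,\varepsilon^{1/(m+2)},$$

*where $C$ depends only on $F$, $m$, $\omega$ and $\Omega$. For even $m$ the exponent cannot be improved, even for $\tilde u=u_\varepsilon$.*

*Proof.* In $\omega$ we have $\{w\le\varepsilon\}\subset\Lambda_\varepsilon\subset\{w\le3\varepsilon\}$. With $\delta=\varepsilon^{1/(m+2)}$, it follows that

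$$(\Lambda_\varepsilon\,\triangle\,\Lambda)\cap\omega\subset\{0<w\le3\delta^{m+2}\}\subset T_{2\delta}\cup\{|F|\le\delta^m\}.$$

By Theorem 1, $|T_{2\delta}\cap\omega|\le C\delta$.

Near a zero of order $j\le m$, Lemma 4 gives $F=Up$ along a suitable direction, with $p$ monic of degree $j$. The inequality $|F|\le\delta^m\le\delta^j$ then holds only within distance $C\delta$ of a root of $p$. On the rest of $\omega$, outside finitely many such neighbourhoods, $|F|$ is bounded below. Hence $|\{|F|\le\delta^m\}\cap\omega|\le C\delta$, and the estimate follows.

For even $m$, take $\Omega=B_1$, $\omega=\overline B_{1/2}$, $\psi=0$, $f=x_n^m$ and

$$u=\frac{(x_n^+)^{m+2}}{(m+1)(m+2)}.$$

Then $\Lambda_\varepsilon\setminus\Lambda$ contains $\omega\cap\{0<u\le\varepsilon\}$, whose measure is at least $c\,\varepsilon^{1/(m+2)}$. □

Theorem 3 applies in the same way to a finite element solution, with $\varepsilon$ replaced by any bound for its uniform error on $\omega$.
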